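\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,mathpazo}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\blacksquare$\medskip}
\newcommand{\Eqref}[1]{Eq.\,(\ref{#1})}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\MDP}{{\small MDP}}

\begin{document}

\title{A short proof that Markov decision processes with finitely additive evaluations need not have optimal strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Markov decision processes (\MDP s) in which the expected stage rewards are averaged with respect to a diffuse charge, that is, a finitely additive probability on the stages that vanishes on finite sets. Flesch, Predtetchinski, Sudderth and Venel [2026] found a deterministic three-state \MDP\ and a diffuse charge for which no strategy, pure or randomized, is optimal. We give a simpler proof. Starting from an arbitrary diffuse charge, we define by one formula a diffuse charge for the same \MDP\ under which the payoff is a discounted sum plus a diffuse average. The absence of an optimal strategy can be read off from this expression, without limiting frequencies, translation invariance or a topology on charges. A short counting argument proves the theorem for the original charge as well.
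\end{abstract}

\section{Introduction}

In a Markov decision process (\MDP) with infinite horizon, each strategy produces a sequence of expected rewards, and strategies are compared by turning this sequence into a number. A decision maker who attaches no importance to any single stage can do so by integrating the sequence against a diffuse charge on the set of stages. This charge is called the aggregation charge.

Suppose that there are finitely many states and actions. By Neyman [2023], an optimal strategy exists if the aggregation charge obeys the time value of money principle. Neyman [2026] extends this to all translation invariant charges. Some assumption is necessary: Flesch, Predtetchinski, Sudderth and Venel [2026, Theorem 3], henceforth FPSV, show that their even--or--odd \MDP\ has no optimal strategy under a suitable diffuse charge.

The argument of FPSV is the only one that we know of. It draws on the existence of frequency charges (Kadane and O'Hagan [1995]), on their translation invariance (Schirokauer and Kadane [2007]), and on the compactness of the space of charges, which supplies an accumulation point of a sequence of conditional charges. A hypothetical optimal strategy is then rounded to a set of stages, and a contradiction is obtained by comparing this set with a translate.

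We show that a counterexample requires none of these steps (cf.~Theorem~\ref{thm-new}). We keep the \MDP, arrange its decision stages in infinitely many infinite rows, and average each row with an arbitrary diffuse charge. Any weighting of the rows then gives a diffuse charge on the stages, even a weighting by geometric discounting. This lets us use, within the class of diffuse charges, the familiar conflict between discounted and long-run rewards. That conflict is known to destroy optimal strategies for evaluations that are not diffuse (Krass, Filar and Sinha [1992]; see also Example 5 in FPSV). The proof reduces to one formula for the payoff, valid for pure and randomized strategies alike.

FPSV state their theorem for their own charge, so we also prove that exact statement (cf.~Theorem~\ref{thm-orig}). Here one counting identity gives both the value and the fact that it is not attained, and translation invariance is again not needed. The two proofs are independent of each other and use no result of FPSV. The \MDP, the division of the charge into an odd and an even half, and the plan of showing that the value 1 is not attained are all theirs.

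Section~\ref{sec-prel} recalls the basic facts on charges, and Section~\ref{sec-mod} describes the model. Section~\ref{sec-opt} contains the two theorems and their proofs. Section~\ref{sec-concl} compares the two charges and gives two variants of the example.

\section{Preliminaries}\label{sec-prel}

We work in ZFC and write $\NN=\{1,2,\ldots\}$.\medskip

\noindent\textbf{Charges.} A \emph{charge} is a finitely additive map $\mu:2^\NN\to[0,1]$ with $\mu(\NN)=1$. It is \emph{diffuse} if it vanishes on singletons, and hence on all finite sets. The indicator of a free ultrafilter is an example. The standard reference is Rao and Rao [1983].\medskip

\noindent\textbf{Integration with respect to a charge.} The integral $g\mapsto\int g(t)\,\mu(dt)$ is a linear and monotone functional on the bounded functions $g:\NN\to\RR$, and it takes the value $\mu(W)$ at the indicator $\II_W$ of a set $W$.

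Conversely, a linear and monotone functional $w$ with $w(\II_\NN)=1$ is the integral with respect to the charge $W\mapsto w(\II_W)$. Indeed, the two functionals agree on functions with finite range, and for every bounded $g$ and every $\epsilon>0$ there is such a function $h$ with $h\le g\le h+\epsilon$.

\section{The model}\label{sec-mod}

\subsection{Markov decision processes}

An \MDP\ has a finite set of states, one of which is the initial state, and a nonempty finite set of actions in each state. At every stage $t\in\NN$ the decision maker picks an action. The current state and this action determine her reward $r_t$ and the distribution of the next state.

A \emph{strategy} $\sigma$ prescribes, after each finite history of states and actions, a probability distribution on the available actions. It is \emph{pure} if all these distributions are degenerate, and \emph{randomized} otherwise. Expectation under $\sigma$ is written $\EE_\sigma$.

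\subsection{Aggregation charge}

For a diffuse charge $\mu$, we write \MDP$(\mu)$ for the \MDP\ in which the \emph{payoff} of a strategy $\sigma$ and the \emph{value} are
\[
u_\mu(\sigma)\,=\,\int\EE_\sigma[r_t]\,\mu(dt)
\qquad\text{and}\qquad
v_\mu\,=\,\sup_\sigma u_\mu(\sigma).
\]
A strategy is \emph{optimal} if it attains this supremum.

\section{Non-existence of optimal strategies}\label{sec-opt}

By Theorem 5 in Neyman [2026], a counterexample cannot have a translation invariant charge. Both charges below treat odd and even stages differently.\medskip

\noindent\textbf{The even--or--odd \MDP\ of FPSV.} There are three states, and play starts in state~1. The transitions are deterministic, and only state 1 offers a choice:
\begin{center}
\begin{tabular}{c|c|c|c}
state & action & reward & next state\\ \hline
1 & $T$ & 1 & 2\\
1 & $B$ & 0 & 3\\
2 & -- & 0 & 1\\
3 & -- & 1 & 1
\end{tabular}
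\end{center}
For even $t$, call the pair of stages $\{t-1,t\}$ a \emph{block}. Every block begins in state 1. Action $T$ yields the rewards $(1,0)$ in the block and action $B$ yields $(0,1)$. Hence every strategy $\sigma$ satisfies
\begin{equation}\label{eq-block}
\EE_\sigma[r_{t-1}]+\EE_\sigma[r_t]\,=\,1\qquad\text{for all even }t.
\end{equation}

\noindent\textbf{An elementary aggregation charge.} Fix any diffuse charge $\nu$. Each even stage has a unique representation $t_{n,k}=2^n(2k-1)$ with $n,k\in\NN$. We say that the block ending at $t_{n,k}$ lies in \emph{row} $n$. Define a charge $\lambda$ by
\begin{equation}\label{eq-lambda}
\int g(t)\,\lambda(dt)\,=\,\frac12\sum_{n=1}^\infty 2^{-n}\int g(t_{n,k}-1)\,\nu(dk)
\,+\,\frac12\int\Big(\int g(t_{n,k})\,\nu(dk)\Big)\nu(dn).
\end{equation}
The right-hand side is linear and monotone in the bounded function $g$ and equals 1 at $g=\II_\NN$, so it does define a charge. If $g$ is the indicator of one stage, then each integral over $k$ vanishes, because its integrand is nonzero for at most one $k$. So $\lambda$ is diffuse.\medskip

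\noindent\textbf{Intuition:} Playing $B$ throughout row $n$ costs $2^{-n-1}$ in the first term. The second term pays for playing $B$, but it ignores any finite number of rows. The decision maker therefore wants to play $B$ from some row onward, and starting one row later is always better.

\begin{thm}\label{thm-new}
Let $\nu$ be any diffuse charge, and let $\lambda$ be the diffuse charge in \Eqref{eq-lambda}. The even--or--odd \MDP$(\lambda)$ has value 1, and no strategy, pure or randomized, is optimal.
\end{thm}

\begin{proof}
Given a strategy $\sigma$, put $y_n=\int\EE_\sigma[r_{t_{n,k}}]\,\nu(dk)\in[0,1]$. By \Eqref{eq-block} and \Eqref{eq-lambda},
\begin{equation}\label{eq-pay}
u_\lambda(\sigma)\,=\,\frac12\sum_{n=1}^\infty 2^{-n}(1-y_n)\,+\,\frac12\int y_n\,\nu(dn).
\end{equation}
Each of the two terms is at most $\frac12$. The first equals $\frac12$ only if every $y_n$ is 0, and then the second is 0. Thus $u_\lambda(\sigma)<1$.

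Playing $T$ in rows $1,\ldots,N$ and $B$ in all other rows gives $y_n=0$ for $n\le N$ and $y_n=1$ for $n>N$. As $\nu$ is diffuse, the payoff is $1-2^{-N-1}$. Thus $v_\lambda=1$.
\end{proof}

This completes the counterexample. We now turn to the particular charge for which FPSV state their theorem.\medskip

\noindent\textbf{The aggregation charge of FPSV.} Let $\phi$ be a \emph{frequency charge}, meaning that $\phi(W)$ equals the frequency $\lim_{m}|W\cap\{1,\ldots,m\}|/m$ whenever this limit exists. Write $E_0$ for the set of odd stages and, for $n\in\NN$, write $E_n$ for the set of multiples of $2^n$. Put
\[
\mu_0(W)=2\,\phi(W\cap E_0),\qquad \mu_n(W)=2^n\phi(W\cap E_n)\quad(n\in\NN).
\]
Let the charge $\mu_*$ be an accumulation point of $\mu_1,\mu_2,\ldots$ under pointwise convergence, and set $\mu=\frac12\mu_0+\frac12\mu_*$. For each set $W$, the number $\mu_*(W)$ is then an accumulation point of the real sequence $\mu_n(W)$. All that we use about $\mu_*$ is the consequence
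\begin{equation}\label{eq-star}
\mu_n(W)=c\ \text{ for all large }n\quad\Longrightarrow\quad\mu_*(W)=c.
\end{equation}
In particular, $\mu_*$ and $\mu$ are diffuse.

\begin{thm}[FPSV, Theorem 3]\label{thm-orig}
For every choice of $\phi$ and $\mu_*$ as above, the even--or--odd \MDP$(\mu)$ has value 1, and no strategy, pure or randomized, is optimal.
\end{thm}

\begin{proof}
Call $W\subseteq\NN$ a \emph{selector} if it contains exactly one stage of each block. A selector has frequency $\frac12$. Hence $\phi(W\cap E_0)=\frac12-\phi(W\cap E_1)$, and
\begin{equation}\label{eq-sel}
\mu(W)\,=\,\Big(\frac12-\phi(W\cap E_1)\Big)\,+\,\frac12\,\mu_*(W).
\end{equation}
Again each of the two terms is at most $\frac12$. If the first equals $\frac12$, then $\mu_n(W)=0$ for all $n\in\NN$ because $E_n\subseteq E_1$, and the second is 0 by \Eqref{eq-star}. So $\mu(W)<1$ for every selector.

Given a strategy $\sigma$, form a selector $W$ by taking from each block a stage with the highest expected reward. By \Eqref{eq-block}, the expected rewards outside $W$ are at most $\frac12$. Thus $u_\mu(\sigma)\le\frac12+\frac12\mu(W)<1$.

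Finally, let $W$ be the selector with $W\cap E_1=E_N$, where $N\in\NN$. Then $\mu_n(W)=1$ for all $n\ge N$, so \Eqref{eq-star} and \Eqref{eq-sel} give $\mu(W)=1-2^{-N}$. This is the payoff of the pure strategy that collects reward 1 exactly at the stages in $W$. Thus $v_\mu=1$.
\end{proof}

The pure strategies in the last paragraph and the rounding at $\frac12$ come from FPSV. The simplification is to round to a selector, whose frequency is known in advance. \Eqref{eq-sel} then replaces both their translation argument and their separate computation of the value.

\section{Concluding remarks}\label{sec-concl}

\noindent\textbf{I. The relation between the two charges.} The odd stages of row $n$ have frequency $2^{-n-1}$, so $\mu_0$ gives this row the weight $2^{-n}$. By \Eqref{eq-star}, $\mu_*$ gives each row the weight 0. The charge of FPSV thus contains a geometric and a diffuse weighting of the rows, both produced by means of frequencies. \Eqref{eq-lambda} prescribes such weightings directly.\medskip

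\noindent\textbf{II. The position of the rows.} The construction of $\lambda$ and the proof of Theorem~\ref{thm-new} only need the $t_{n,k}$ to be distinct even numbers. The actions in blocks that belong to no row do not affect the payoff. The charge can therefore be concentrated on any prescribed infinite family of blocks, however sparse.\medskip

\noindent\textbf{III. Two states are enough.} Delete state 3, and let action $B$ give reward 0 and keep the play in state 1. Define $\lambda$ by \Eqref{eq-lambda} with $t_{n,k}=2^{n+1}(2k-1)$. Two consecutive rewards now add up to at most 1, so \Eqref{eq-pay} holds with ``$\le$'' in place of ``$=$'', and every payoff is below 1.

On the other hand, playing $T$ exactly at the stages $t_{n,k}-1$ with $n\le N$ and the stages $t_{n,k}$ with $n>N$ is feasible, because no two of these stages are consecutive. This strategy has payoff $1-2^{-N-1}$, so again no strategy is optimal. The number of states cannot be reduced further: with a single state, it is optimal to repeat an action with the highest reward.

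\section*{References}

\noindent Flesch J, Predtetchinski A, Sudderth W, Venel X [2026]: Optimal strategies in Markov decision processes with finitely additive evaluations. arXiv:2603.04226.\medskip

\noindent Kadane JB, O'Hagan A [1995]: Using finitely additive probability: uniform distributions on the natural numbers. \emph{Journal of the American Statistical Association} 90, 626--631.\medskip

\noindent Krass D, Filar JA, Sinha SS [1992]: A weighted Markov decision process. \emph{Operations Research} 40, 1180--1187.\medskip

\noindent Neyman A [2023]: Additive valuations of streams of payoffs that satisfy the time value of money principle: a characterization and robust optimization. \emph{Theoretical Economics} 18, 303--340.\medskip

\noindent Neyman A [2026]: The Big Match under translation-invariant charges. arXiv:2610.19646.\medskip

\noindent Rao KPSB, Rao MB [1983]: \emph{Theory of Charges}. Academic Press.\medskip

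\noindent Schirokauer O, Kadane JB [2007]: Uniform distributions on the natural numbers. \emph{Journal of Theoretical Probability} 20, 429--441.

\end{document}
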